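# On the number of ordering cones needed to recognize a rotund set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A closed convex set with nonempty interior is rotund exactly when its weak minimal points and its minimal points coincide for every closed convex ordering cone with nonempty interior. We determine how many cones this criterion needs in $\mathbb R^d$, $d\ge3$. In the usual metric on cones, the least Hausdorff dimension of a sufficient family is $d/2$, although no family of $\sigma$-finite $d/2$-dimensional measure is sufficient. The least dimension becomes $d-1-(d-2)/r$ for cones of class $C^r$, where $r\ge2$ is an integer, and $d-1$ for cones of class $C^\infty$ and for pointed polyhedral cones. For approximate minima with tolerance $\varepsilon$, the number of cones needed to exclude boundary segments of a fixed length, for convex bodies in a fixed ball, has exact order $\varepsilon^{-d/2}$.

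*Keywords:* Rotund sets; Weak minimal points; Approximate minima; Ordering cones; Hausdorff dimension

## 1. Introduction

In vector optimization, weak minimal points behave better under perturbations than minimal points, so it is useful to know when the two notions agree. Miglierina and Molho [7] showed that they agree on rotund sets, and used this to obtain convergence of minimal sets. Durea [4, Proposition 3.4] proved the converse: a closed convex set $A$ with nonempty interior is rotund if

$$\operatorname{WMin}(A,K)=\operatorname{Min}(A,K)\tag{1}$$

for every closed convex cone $K$ with nonempty interior. His proof builds the cone after a boundary segment of $A$ has been given. We ask what happens when the cones must be chosen in advance. How small can a family of cones be, if the validity of (1) for its members forces rotundity?

In $\mathbb R^d$, $d\ge 3$, a count of parameters suggests an answer. The direction of a boundary segment and a normal along it depend on $2d-3$ parameters. One smooth cone detects a $(d-2)$-parameter set of such pairs. One therefore expects to need a family of dimension $d-1$.

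We prove that this is correct for $C^\infty$ cones and for pointed polyhedral cones, but that the true minimum is $d/2$. For three criteria, a compact family of dimension $3/2$ is enough. We also find the minimum in each class $C^r$, $r=2,3,\dots$, and the exact threshold in terms of Hausdorff measures. Finally, we replace (1) by an inclusion between two kinds of approximate minima studied in [4]. Finitely many cones then suffice, and their optimal number has the same exponent $d/2$.

We know of no earlier work on this question beyond [4,7]. The nearest results in convex geometry go in the opposite direction: they fix a body and show that its boundary segments occupy few positions (see Ewald, Larman and Rogers [5], and [9, Section 2.3]). Several of our techniques have antecedents. Prescribing a gradient by successive small, rapidly varying corrections is familiar from convex integration and from Alberti's theorem [1]. The scaling behind our exponent, $h$ in one direction and $\sqrt h$ in the others, is that of the Heisenberg group; see [2] for its effect on Hausdorff dimension. The use of $\sqrt\varepsilon$-nets in convex approximation goes back to Dudley [3].

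Section 2 turns the question into a covering problem. Section 3 contains the lower bounds and the construction which attains them. Section 4 deals with approximate minima.

## 2. Preliminaries

Throughout, $X=\mathbb R^d$ is Euclidean, $d\ge3$ and $m=d-2$. We write $S$ for the unit sphere, $D(x,t)$ for closed balls and $\operatorname{vol}$ for Lebesgue outer measure. By a *cone* we mean a closed convex cone $K\ne X$ with nonempty interior; its positive dual is $K^*$. A cone is *of class $C^r$* if $\operatorname{bd}K\setminus\{0\}$ is a $C^r$ hypersurface.

As in [4], a point $a\in A$ belongs to $\operatorname{Min}(A,K)$ if $(A-a)\cap-K\subset K$. It belongs to $\operatorname{WMin}(A,K)$ if $(A-a)\cap-\operatorname{int}K=\emptyset$. A convex set is *rotund* if its boundary contains no nondegenerate segment. A *convex body* is a compact convex set with nonempty interior.

**Definition 2.1.** A family $\mathcal K$ of cones is a *test family* if every closed convex set with nonempty interior which satisfies (1) for all $K\in\mathcal K$ is rotund.

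Let $\rho(K,L)$ be the Hausdorff distance between $K\cap D(0,1)$ and $L\cap D(0,1)$. This metric induces the Painlevé–Kuratowski convergence of cones. The Hausdorff dimension of a family, its Hausdorff measures $\mathcal H^s$, and its measures $\mathcal H^\phi$ for nondecreasing gauges $\phi$ are all taken with respect to $\rho$.

We call *flags* the elements of the compact manifold

$$\Sigma=\{(v,u)\in S\times S\mid\langle v,u\rangle=0\}.$$

The orthogonal group acts transitively on $\Sigma$, and $\sigma$ denotes the invariant probability measure. It is preserved by $(v,u)\mapsto(-v,u)$. Put

$$N(K)=\Sigma\cap(K\times K^*),\qquad N(\mathcal K)=\bigcup_{K\in\mathcal K}N(K).$$

To each flag we attach a body with exactly one maximal boundary segment.

**Lemma 2.1.** *For $(v,u)\in\Sigma$ let*

$$g(x)=\|x-v\|+\|x+v\|-2-\langle u,x\rangle,\qquad A_{v,u}=\{x\mid g(x)\le0\}.$$

*Then $A_{v,u}$ is a convex body in $D(0,2)$ with boundary $\{g=0\}$. This boundary contains $[-v,v]$, and every boundary segment lies in $[-v,v]$. At the points of $(-v,v)$ the only inner unit normal is $u$.*

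**Proof.** The function $g$ is convex, $g(x)\ge\|x\|-2$, and $g(tu)<0$ for small $t>0$. This gives the first assertion. On the line $\mathbb Rv$, the function $g$ vanishes exactly on $[-v,v]$. Any other line misses one of the points $\pm v$, so $g$ is strictly convex on it. Finally, $g$ is differentiable on $(-v,v)$, with gradient $-u$. $\square$

**Proposition 2.1.** *If $\mathcal K$ is a test family, then for every $(v,u)\in\Sigma$ at least one of the flags $(\pm v,u)$ belongs to $N(\mathcal K)$. For families of pointed cones the converse holds.*

**Proof.** Since $A=A_{v,u}$ is not rotund, there are $K\in\mathcal K$, $a\in\operatorname{WMin}(A,K)$ and $b\in A$ with $a-b\in K\setminus\{0\}$. Separating $A-a$ from $-\operatorname{int}K$, we find $w\in K^*\cap S$ which attains its minimum over $A$ at $a$. As $\langle w,a-b\rangle\ge0$, the minimum is attained on all of $[a,b]$. By Lemma 2.1, $a-b$ is parallel to $v$ and $w=u$.

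Conversely, let $[a,b]$ be a boundary segment of a closed convex set $A$. Let $u$ be an inner unit normal at its midpoint, and put $v=(a-b)/\|a-b\|$. After exchanging $a$ and $b$ if necessary, $(v,u)\in N(K)$ for some $K\in\mathcal K$. Since $a$ minimizes $u\in K^*$ over $A$, it is weakly minimal. It is not minimal, because $a-b\in K\setminus\{0\}$ and $K$ is pointed. $\square$

In orthonormal coordinates $X=\mathbb R\times\mathbb R^m\times\mathbb R$, let $\Psi(x,t,\xi)$ be the flag obtained by normalizing the vectors

$$(1,x,t)\quad\text{and}\quad(\langle\xi,x\rangle-t,\,-\xi,\,1).$$

Then $\Psi$ is a diffeomorphism of $\mathbb R^m\times\mathbb R\times\mathbb R^m$ onto $\{(v,u)\in\Sigma\mid v_1>0,\ u_d>0\}$. The scalar product of the second vector with $(1,x',t')$ is

$$t'-t-\langle\xi,x'-x\rangle.\tag{2}$$

## 3. The dimension of test families

For an integer $r\ge2$ put

$$s_r=1+m\Big(1-\frac1r\Big)=d-1-\frac{d-2}{r}.$$

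In particular, $s_2=d/2$. We begin with the lower bound, which for $r=2$ requires no regularity.

**Theorem 3.1.** *Let $\mathcal K$ be a family of cones of $\sigma$-finite $\mathcal H^{s_r}$ measure. If $r\ge3$, suppose that its members are of class $C^r$. Then $\sigma(N(\mathcal K))=0$. In particular, $\mathcal K$ is not a test family.*

**Proof.** *Step 1: reduction to functions with Lipschitz gradient.* By a countable decomposition, we may assume that $\mathcal H^{s_r}(\mathcal K)<\infty$ and $\mathcal K\subset\mathcal G$, where $\mathcal G$ is the set of all cones containing a fixed ball $D(e,\eta)$ with $e\in S$. The space $\mathcal G$ is compact by Blaschke's selection theorem.

Take $e$ as the last basis vector. If $K\in\mathcal G$ and $(v,u)\in N(K)$, then $u_d\ge\eta$, so $v\ne\pm e$. After one of finitely many signed permutations of the other coordinates, we have $v_1>0$. It is therefore enough to prove that $\Psi^{-1}(N(\mathcal K))$ is Lebesgue null.

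For $K\in\mathcal G$, the Gerstewitz functional $\varphi_K(y)=\min\{t\mid y+te\in K\}$ is sublinear and $\eta^{-1}$-Lipschitz. If $L\in\mathcal G$, the point $y'=y+\varphi_K(y)e\in K$ lies within $\rho(K,L)\|y'\|$ of $L$. Hence

$$\varphi_L(y)-\varphi_K(y)=\varphi_L(y')\le\eta^{-1}(1+\eta^{-1})\rho(K,L)\|y\|.$$

Put $f_K(x)=\varphi_K(1,x,0)$. By (2), $\Psi(x,t,\xi)\in N(K)$ implies $t=f_K(x)$ and $\xi\in\partial f_K(x)$.

Consider the Moreau envelope

$$F_K(z)=\min_x\big\{f_K(x)+\tfrac12\|z-x\|^2\big\}.$$

We use its standard properties [8]. It is convex and has a $1$-Lipschitz gradient. If $\xi\in\partial f_K(x)$, then

$$F_K(x+\xi)=f_K(x)+\tfrac12\|\xi\|^2,\qquad\nabla F_K(x+\xi)=\xi.$$

The minimum defining $F_K(z)$ is attained within $\eta^{-1}$ of $z$, so

$$|F_K(z)-F_L(z)|\le C\rho(K,L)(1+\|z\|).\tag{3}$$

If $K$ is of class $C^r$, then $f_K$ is $C^r$ by the implicit function theorem. In that case $F_K$ is also $C^r$, because $\nabla F_K=I-(I+\nabla f_K)^{-1}$.

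Fix a closed ball $Q\subset\mathbb R^m$ and define on $\mathcal G\times Q$ the continuous map

$$J(K,z)=(z,F_K(z),\nabla F_K(z)).$$

Since $(x,t,\xi)\mapsto(x+\xi,t+\frac12\|\xi\|^2,\xi)$ is a diffeomorphism, it remains to show that $J(\mathcal K\times Q)$ is null. Below, $C$ depends only on $d,r,\eta,Q$.

*Step 2: a volume estimate.* For $\beta>0$ and an integer $n\ge1$, let $P_{\beta,n}$ be the set of pairs $(K,z)\in\mathcal G\times Q$ for which some polynomial $T$ of degree at most $r$ satisfies

$$|F_K(z+y)-T(y)|\le\beta\|y\|^r\qquad(\|y\|\le1/n).$$

Such polynomials have uniformly bounded coefficients, so $P_{\beta,n}$ is compact. It increases with $n$. We claim that, for every $V\subset\mathcal G$ of finite $\mathcal H^{s_r}$ measure and every Borel set $W\subset Q$,

$$\operatorname{vol}J\big(P_{\beta,n}\cap(V\times W)\big)\le C\beta^{m/r}\,\mathcal H^{s_r}(V)\operatorname{vol}W.\tag{4}$$

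Let $U\subset\mathcal G$ be closed, of diameter at most $h$, where $0<h\le\beta n^{-r}$. Suppose that $K,L\in U$ and that $(K,z),(L,z)\in P_{\beta,n}$, with polynomials $T_K,T_L$. By (3), we have $|T_K-T_L|\le Ch$ on the ball of radius $\tau=(h/\beta)^{1/r}$. Rescaling this ball and using the equivalence of norms on polynomials of degree at most $r$, we obtain

$$\|\nabla F_K(z)-\nabla F_L(z)\|=\|\nabla(T_K-T_L)(0)\|\le Ch/\tau=C\beta^{1/r}h^{1-1/r}.$$

Also $|F_K(z)-F_L(z)|\le Ch$. Thus every $z$-section of the compact set $J(P_{\beta,n}\cap(U\times Q))$ has volume at most $C\beta^{m/r}h^{s_r}$. Integrating over $W$ and summing over fine covers of $V$ proves (4).

*Step 3: pairs with a Taylor expansion.* Consider the Borel set

$$P=\bigcap_{j\ge1}\bigcup_{n\ge1}P_{1/j,n}.$$

Lebesgue outer measure is continuous along increasing unions. Letting first $n\to\infty$ and then $\beta\to0$ in (4), we see that $J(P\cap(\mathcal K\times Q))$ is null. If $r\ge3$, Taylor's theorem gives $\mathcal K\times Q\subset P$, and we are done.

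*Step 4: the remaining pairs when $r=2$.* Enlarge $\mathcal K$ to a Borel subset of $\mathcal G$ of the same measure, and put $Z=(\mathcal K\times Q)\setminus P$. By Rademacher's theorem applied to $\nabla F_K$, each $K$-section of $Z$ is null. By Fubini's theorem, $Z$ is null for the product of the finite measure $\mathcal H^{s_2}|_{\mathcal K}$ with Lebesgue measure.

Consequently, $Z$ can be covered by Borel rectangles $V_i\times W_i\subset\mathcal K\times Q$ for which $\sum_i\mathcal H^{s_2}(V_i)\operatorname{vol}W_i$ is arbitrarily small. Since the gradients are $1$-Lipschitz, $P_{1,1}=\mathcal G\times Q$. Applying (4) with $\beta=n=1$ to these rectangles gives $\operatorname{vol}J(Z)=0$.

Thus $\sigma(N(\mathcal K))=0$. The last assertion follows from Proposition 2.1. $\square$

The next result shows that the gauge $h^{s_r}$ cannot be replaced by any gauge of smaller order.

**Theorem 3.2.** *Let $r\ge2$ be an integer and let $\phi$ be a gauge with $\phi(h)=o(h^{s_r})$ as $h\downarrow0$. There is a compact test family $\mathcal K$ of pointed cones of class $C^r$ such that $\mathcal H^\phi(\mathcal K)=0$.*

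**Proof.** *Step 1: the cones.* Put $\lambda_1=1$. For $k\ge2$ choose $\lambda_k\ge\max\{k,\lambda_{k-1}\}$ so large that

$$8^{mk}\lambda_k^{rs_r}\phi(2\lambda_k^{-r})\le1/k.\tag{5}$$

For a small $\theta\in(0,1/(2m)]$, fixed below, set

$$q_k=\theta2^{-k}\lambda_k^{1-r},\qquad n_k=\lceil\pi q_k/q_{k+1}\rceil.$$

Since $q_k/q_{k+1}\ge2$, we have $n_k\le4q_k/q_{k+1}$.

Let $\Omega$ be the compact product space of arrays $a=(a_{ik})$, $1\le i\le m$, $k\ge1$, with $a_{ik}\in\{2\pi j/n_k\mid0\le j<n_k\}$. Define

$$G_a(x)=\theta\sum_{i=1}^m\sum_{k=1}^\infty2^{-k}\lambda_k^{-r}\sin(\lambda_kx_i+a_{ik}).$$

The series and its derivatives up to order $r$ converge uniformly. Thus $G_a$ is $C^r$, and all these derivatives are bounded by $m\theta$.

Let $f(x)=1-\sqrt{1-\|x\|^2}$; its Hessian is at least $I$. Take a smooth function $\chi:\mathbb R^m\to[0,1]$ which equals $1$ on $D(0,1/4)$ and is supported in $D(0,1/2)$. Fix $\theta$ so small that the Hessian of $\chi G_a$ has norm at most $1/2$ for all $a$. For $(a,b)\in\Omega\times[-1,1]$, the set

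$$B_{a,b}=\{(x,t)\mid\|x\|\le1,\ \ f(x)+\chi(x)G_a(x)\le t-b\le2-f(x)\}$$

is a convex body with $C^r$ boundary: it is a unit ball modified near its lowest point. Hence $\{1\}\times B_{a,b}$ generates a pointed cone $K_{a,b}$ of class $C^r$. Comparing these bases gives

$$\rho(K_{a,b},K_{a',b'})\le|b-b'|+\|G_a-G_{a'}\|_\infty.\tag{6}$$

In particular, the family $\mathcal K_0$ of all $K_{a,b}$ is compact.

*Step 2: $N(\mathcal K_0)$ has nonempty interior.* Suppose that

$$\|x\|<1/4,\qquad|t|<1/4,\qquad\|\xi-\nabla f(x)\|<q_1.$$

Fix $i$ and put $\tau_1=\xi_i-\partial_if(x)$. Given $\tau_k$ with $|\tau_k|\le q_k$, some real phase $\alpha$ satisfies $q_k\cos(\lambda_kx_i+\alpha)=\tau_k$. Choose an admissible phase $a_{ik}$ within $\pi/n_k$ of $\alpha$ modulo $2\pi$. Then

$$\tau_{k+1}:=\tau_k-q_k\cos(\lambda_kx_i+a_{ik})$$

satisfies $|\tau_{k+1}|\le\pi q_k/n_k\le q_{k+1}$.

Since $q_k\to0$, this induction produces $a\in\Omega$ with $\nabla(f+G_a)(x)=\xi$. Put $b=t-f(x)-G_a(x)$, which lies in $[-1,1]$. The lower boundary of $B_{a,b}$ passes through $(x,t)$ with gradient $\xi$. By (2), $\Psi(x,t,\xi)\in N(K_{a,b})$.

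Finitely many orthogonal images of a nonempty open subset of $\Sigma$ cover $\Sigma$. Let $\mathcal K$ be the union of the corresponding images of $\mathcal K_0$. It is compact, and it is a test family by Proposition 2.1.

*Step 3: the size of $\mathcal K_0$.* Fix $k\ge2$. The number of choices for the phases $a_{ij}$ with $j<k$ is

$$(n_1\cdots n_{k-1})^m\le(4^{k-1}q_1/q_k)^m\le8^{mk}\lambda_k^{m(r-1)}.$$

If $a$ and $a'$ share these phases, then $\|G_a-G_{a'}\|_\infty\le2m\theta\lambda_k^{-r}\le\lambda_k^{-r}$. Divide $[-1,1]$ into at most $3\lambda_k^r$ intervals of length at most $\lambda_k^{-r}$.

Since $r+m(r-1)=rs_r$, inequality (6) shows that $\mathcal K_0$ is covered by at most $3\cdot8^{mk}\lambda_k^{rs_r}$ sets of diameter at most $2\lambda_k^{-r}$. By (5), $\mathcal H^\phi(\mathcal K_0)=0$. Orthogonal maps preserve $\rho$, so $\mathcal H^\phi(\mathcal K)=0$. $\square$

Since lower regularity permits smaller families, one might expect polyhedral cones to be efficient. In fact they give no saving in dimension.

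**Proposition 3.1.** *Every test family of pointed polyhedral cones has Hausdorff dimension at least $d-1$.*

**Proof.** Put

$$\Sigma_h(K)=\{(v,u)\in\Sigma\mid\operatorname{dist}(v,K)\le h,\ \operatorname{dist}(u,K^*)\le h\}.$$

Recall that $\operatorname{dist}(u,K^*)=\max\{-\langle u,y\rangle\mid y\in K\cap D(0,1)\}$. Hence $\rho(K,L)\le h$ implies $N(L)\subset\Sigma_h(K)$. We claim that a pointed polyhedral cone satisfies

$$\sigma(\Sigma_h(K))\le C_Kh^{d-1}\log^d(1/h)\qquad(0<h\le1/2).\tag{7}$$

Choose $e,e^*$ with $D(e,3)\subset K$ and $D(e^*,3)\subset K^*$. Let $E\subset X\times X$ consist of the pairs

$$(av+he,\ bu+tv+he^*),\qquad(v,u)\in\Sigma_h(K),\quad a,b\in[1,2],\quad t\in[0,h].$$

By the Gram–Schmidt process, $(v,u,a,b,t)\mapsto(av,bu+tv)$ is a diffeomorphism of $\Sigma\times(0,\infty)^2\times\mathbb R$ onto the set of linearly independent pairs. Therefore

$$\operatorname{vol}E\ge c\,h\,\sigma(\Sigma_h(K)),$$

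where $c>0$ depends only on $d$. On the other hand, $E$ is a subset of $K\times K^*$, bounded independently of $h$, and $\langle y,w\rangle\le C_Kh$ for $(y,w)\in E$.

A barycentric subdivision covers $K$ by finitely many simplicial cones. Each has generators $y_1,\dots,y_d$, with $y_i$ in the relative interior of an $i$-dimensional face of $K$. Subdivide $K^*$ in the same way, with generators $w_1,\dots,w_d$. If $\langle y_i,w_j\rangle=0$, the two corresponding faces are orthogonal, so $i+j\le d$. Thus $\langle y_i,w_{d+1-i}\rangle>0$ for every $i$.

All products $\langle y_i,w_j\rangle$ are nonnegative. So if $(\sum\alpha_iy_i,\sum\beta_jw_j)\in E$ with nonnegative coefficients, then these coefficients are bounded and

$$\alpha_i\beta_{d+1-i}\le C_Kh\qquad(i=1,\dots,d).$$

Each of these conditions defines a planar set of area $O(h\log(1/h))$. Hence $\operatorname{vol}E\le C_Kh^d\log^d(1/h)$, which proves (7).

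Now let $\mathcal K$ be a family of pointed polyhedral cones with $\mathcal H^s(\mathcal K)=0$ for some $0<s<d-1$. By (7), it is the union of the families

$$\mathcal K_n=\{K\in\mathcal K\mid\sigma(\Sigma_h(K))\le nh^s\text{ for all }h>0\}.$$

If $U\subset\mathcal K_n$ has diameter at most $h$, then $N(U)$ has outer measure at most $nh^s$. Thus every $N(\mathcal K_n)$ is null, and $\mathcal K$ is not a test family. $\square$

**Corollary 3.1.** *In $\mathbb R^d$, $d\ge3$, the least Hausdorff dimension of a test family is attained in each of the following classes, and equals:*

*(i) $d/2$ for arbitrary cones;*

*(ii) $d-1-(d-2)/r$ for cones of class $C^r$, $r=2,3,\dots$;*

*(iii) $d-1$ for cones of class $C^\infty$;*

*(iv) $d-1$ for pointed polyhedral cones.*

**Proof.** The lower bounds follow from Theorem 3.1, with $r\to\infty$ in case (iii), and from Proposition 3.1. For attainment in (i) and (ii), apply Theorem 3.2 with $\phi(h)=h^{s_r}/\log(1/h)$ near $0$.

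For (iii), take all circular cones of half-angle $\pi/4$. They form a Lipschitz image of $S$. They are self-dual, and the one with axis $v+u$ contains both $v$ and $u$. So Proposition 2.1 applies.

For (iv), let $H_u$ be the reflection exchanging the basis vector $e_1$ and $u\in S$, with $H_{e_1}=I$. Take the cones $H_uO$, where $O$ runs over the coordinate orthants contained in $\{x_1\ge0\}$. The map $u\mapsto H_u$ is locally Lipschitz away from $e_1$, so this family has dimension at most $d-1$. For any flag $(v,u)$, the vector $H_uv$ lies in one of these orthants $O$, and then $(v,u)\in N(H_uO)$. $\square$

## 4. Applications to approximate minima

We recall two notions from [4]. Let $\varepsilon,\delta>0$ and $k^0\in K\cap S$. A point $a\in A$ belongs to $(\varepsilon,k^0)\text{-}\operatorname{Min}(A,K)$ if $(A-a+\varepsilon k^0)\cap-K=\emptyset$. It belongs to $\delta\text{-}\operatorname{Min}(A,K)$ if $(A-a)\cap-K\subset D(0,\delta)$. An approximate version of (1) is

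$$(\varepsilon,k^0)\text{-}\operatorname{Min}(A,K)\subset\delta\text{-}\operatorname{Min}(A,K).\tag{8}$$

**Lemma 4.1.** *If (8) fails for a convex body $A$, there are $x,y\in A$ and $w\in K^*\cap S$ such that $x-y\in K$, $\|x-y\|>\delta$ and*

$$\langle w,c\rangle\le\min_A\langle w,\cdot\rangle+\varepsilon\qquad\text{for all }c\in[x,y].\tag{9}$$

*In particular, every point of $[x,y]$ is within $\varepsilon$ of $\operatorname{bd}A$.*

**Proof.** Take $x$ in the left side of (8) but not in the right side. The latter fact provides $y$. Separating $A-x+\varepsilon k^0$ from $-K$ provides $w$ and gives (9) for $c=x$. Since $\langle w,x-y\rangle\ge0$, (9) holds on the whole segment. Finally, (9) shows that $c-\varepsilon w\notin\operatorname{int}A$. $\square$

By Lemma 4.1 and compactness, for fixed $\delta$ a rotund convex body satisfies (8) for all pairs $(K,k^0)$ once $\varepsilon$ is small. We now count the pairs needed for a converse.

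Let $n(\varepsilon,\delta)$ be the least size of a collection of pairs $(K,k^0)$, with $k^0\in K\cap S$, having the following property: every convex body $A\subset D(0,2)$ which satisfies (8) for all these pairs has no boundary segment longer than $\delta$.

**Theorem 4.1.** *Let $d\ge3$ and $0<\delta\le1$. There are positive constants $c_1=c_1(d,\delta)$ and $c_2=c_2(d)$ such that, for all sufficiently small $\varepsilon>0$,*

$$c_1\varepsilon^{-d/2}\le n(\varepsilon,\delta)\le c_2\varepsilon^{-d/2}.$$

*The upper bound is achieved with circular cones.*

**Proof.** *Upper bound.* For $e\in S$ and $0<\gamma<1$, put $K(e,\gamma)=\{x\mid\langle x,e\rangle\ge\gamma\|x\|\}$. Its dual is $K(e,\sqrt{1-\gamma^2})$. For small $t>0$, take the pairs $(K(e,\gamma),e)$ in which $e$ runs over a $\sqrt t$-net of $S$ with $O(t^{-(d-1)/2})$ points, and

$$\gamma\in t\mathbb Z,\qquad|\gamma-1/\sqrt2|\le2\sqrt t.$$

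There are $O(t^{-d/2})$ such pairs.

Let $[x,y]$ be a boundary segment of $A\subset D(0,2)$ longer than $\delta$. Let $u$ be an inner unit normal at its midpoint, and put $v=(x-y)/\|x-y\|$. Choose $e$ in the net within $\sqrt t$ of $(v+u)/\sqrt2$. Then $\alpha=\langle v,e\rangle$ and $\beta=\langle u,e\rangle$ are within $\sqrt t$ of $1/\sqrt2$, and

$$\alpha^2+\beta^2=1-\operatorname{dist}(e,\operatorname{span}\{v,u\})^2\ge1-t.$$

Choose an admissible $\gamma\in(\alpha-t,\alpha]$ and let $K=K(e,\gamma)$. Then $v\in K$, so $x\notin\delta\text{-}\operatorname{Min}(A,K)$.

Moreover, $\beta^2\ge1-\gamma^2-3t$. All the angles involved are close to $\pi/4$, so the angle between $u$ and $e$ exceeds the half-angle of $K^*$ by at most $O(t)$. Hence there is $w\in K^*\cap S$ with $\|w-u\|\le C_0t$, where $C_0$ is an absolute constant. Also $\langle w,e\rangle\ge1/2$.

Take $t=\varepsilon/(10C_0)$. For every $a\in A$ we have $\langle u,a-x\rangle\ge0$ and $\|a-x\|\le4$, so

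$$\langle w,a-x+\varepsilon e\rangle\ge-4C_0t+\varepsilon/2>0.$$

Thus $x\in(\varepsilon,e)\text{-}\operatorname{Min}(A,K)$, and (8) fails.

*Lower bound.* Each body $A_{v,u}$ must violate (8) for one of the pairs. It suffices to show that, for a fixed pair $(K,k^0)$, the flags for which this happens form a set of outer measure $O(\varepsilon^{d/2})$. From now on, all implied constants depend only on $d$ and $\delta$.

*Step 1: the chord.* Suppose that (8) fails for $A=A_{v,u}$. Take $x,y,w$ from Lemma 4.1 and $g$ from Lemma 2.1. Since $g$ is $3$-Lipschitz, we have $-3\varepsilon\le g\le0$ on $[x,y]$. At the midpoint $c$, therefore, $g(x)+g(y)-2g(c)\le6\varepsilon$. Both distance terms of $g$ contribute nonnegatively to this expression. So the vectors $a=x\mp v$ and $b=y\mp v$ satisfy

$$\|a\|+\|b\|-\|a+b\|\le6\varepsilon.$$

If $\ell$ is the line through $x$ and $y$, it follows that

$$\begin{aligned}\|x-y\|^2\operatorname{dist}(\pm v,\ell)^2&=\|a\|^2\|b\|^2-\langle a,b\rangle^2\\&\le\|a\|\|b\|\big((\|a\|+\|b\|)^2-\|a+b\|^2\big)=O(\varepsilon).\end{aligned}$$

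Hence $[x,y]$ lies within $O(\sqrt\varepsilon)$ of $\mathbb Rv$. Put $v'=(x-y)/\|x-y\|$. Replacing $v$ by $-v$ if necessary, which costs a factor $2$ in measure, we have $\|v'-v\|=O(\sqrt\varepsilon)$.

Every $p\in A$ satisfies $2\|p\|-2\le\langle u,p\rangle$, so $\|x\|,\|y\|\le1+O(\sqrt\varepsilon)$. For small $\varepsilon$, the middle half of $[x,y]$ therefore lies in $\{|\langle v,\cdot\rangle|\le1-\delta/5\}$.

In the larger slab $\{|\langle v,\cdot\rangle|\le1-\delta/10\}$, the function $\psi=g+\langle u,\cdot\rangle$ has Hessian of norm at most $20/\delta$. There it vanishes on $\mathbb Rv$ together with its gradient. On the middle half of the chord we thus have

$$\psi=O(\varepsilon),\qquad\nabla\psi=O(\sqrt\varepsilon),\qquad\langle u,\cdot\rangle=\psi-g=O(\varepsilon).$$

In particular, $\langle u,v'\rangle=O(\varepsilon)$.

*Step 2: the normal.* For small $\varepsilon$ we have $\|\nabla g(c)\|\ge1/2$, and $\nu=-\nabla g(c)/\|\nabla g(c)\|$ satisfies $\|\nu-u\|=O(\sqrt\varepsilon)$. Put $\kappa=\delta/40$. If $p\in D(\kappa\nu,\kappa)$, then $\|p\|^2\le2\kappa\langle\nu,p\rangle$, and so

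$$g(c+p)\le-\tfrac12\langle\nu,p\rangle+10\delta^{-1}\|p\|^2\le0.$$

Thus $c+\kappa(\nu-w)\in A$, and (9) gives $\kappa(1-\langle w,\nu\rangle)\le\varepsilon$. Consequently $\|w-u\|=O(\sqrt\varepsilon)$. By (9) again, $0\le\langle w,v'\rangle\le\varepsilon/\delta$. Hence

$$\langle w,v\rangle=\langle w,v'\rangle-\langle u,v'\rangle+\langle w-u,v-v'\rangle=O(\varepsilon).$$

*Step 3: the measure.* Put $z=v-u$. The preceding estimates give

$$\langle z,v'\rangle=1+O(\varepsilon),\qquad-\langle z,w\rangle=1+O(\varepsilon).$$

Write Moreau's decomposition as $z=z_+-z_-$, where $z_+$ is the projection of $z$ on $K$, $z_-\in K^*$ and $\|z_+\|^2+\|z_-\|^2=2$. Since $v'\in K$ and $w\in K^*$, we obtain

$$\langle z_+,v'\rangle\ge1-O(\varepsilon),\qquad\langle z_-,w\rangle\ge1-O(\varepsilon).$$

Both norms $\|z_\pm\|$ are therefore $1+O(\varepsilon)$, and $\|z_+-v'\|^2=O(\varepsilon)$. We conclude that

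$$\operatorname{dist}(z,K)^2=1+O(\varepsilon),\qquad\|v-z_+\|=O(\sqrt\varepsilon).\tag{10}$$

Now let $(v,u)$ have law $\sigma$, so that $z/\sqrt2$ is uniform on $S$. The spherical Steiner formula [6, Proposition 3.4] states that, for any closed convex cone $K$, the law of $\operatorname{dist}(z/\sqrt2,K)^2$ is a convex combination of the laws $\operatorname{Beta}(j/2,(d-j)/2)$, $1\le j\le d-1$, and of point masses at $0$ and $1$. Near $1/2$ its density is thus bounded in terms of $d$ alone. So the first condition in (10) has probability $O(\varepsilon)$.

Given $z$, the point $z_+$ is fixed, and $v$ is uniform on a $(d-2)$-sphere of radius $1/\sqrt2$. The second condition in (10) therefore has conditional probability $O(\varepsilon^{(d-2)/2})$. The product is $O(\varepsilon^{d/2})$, as required. $\square$

The cone $K(e,\gamma)$ is generated by the ball $D(e,\sqrt{1-\gamma^2})$, so it is a Henig dilating cone of a ray. At each small tolerance these simple cones give the optimal order. Corollary 3.1 shows that an exact test of dimension $d/2$, by contrast, cannot consist only of cones of class $C^3$.
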